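# Curvature Bounds and SBV Regularity for Non-convex Multi-labeling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate the minimizers of labeling energies that consist of a possibly non-convex data term, Lipschitz in the label, and a total variation term of constant weight. The labels may form any compact set of real numbers. If the dimension is at most seven and the label derivative of the data term is Hölder continuous, we prove that every level set of a minimizer has a $C^{1,1}$ boundary, with an interior curvature bound independent of the label set. In every dimension, we prove that the Cantor part of the derivative of a minimizer is carried by the points where the data term is not $C^2$ or has vanishing second label derivative. Consequently, minimizers are locally special functions of bounded variation (SBV) for analytic data that are not affine in the label, for generic smooth data, and for stereo matching of non-degenerate analytic images. Examples show that $C^{1,1}$ cannot be improved to $C^2$, and that smoothness of the data alone does not exclude a Cantor part.

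## 1 Introduction

Segmentation and depth estimation are often posed as the choice of a real label $u(x)$ at each point of an image domain. A data term $\rho(u(x),x)$ measures the fit, and the total variation of $u$ penalizes oscillations. This regularizer is chosen in the expectation that the solution will vary gradually inside objects and jump across regular edges.

On a discrete domain, Ishikawa [1] solved such problems exactly by a minimal cut in a graph with one layer per label. In the continuous setting, the thresholding theorem of Chan, Esedoḡlu and Nikolova [2] was extended to continuous labels by Pock et al. [3,4]. Bae, Yuan, Tai and Boykov [5] constructed the corresponding layered max-flow model, proved its exactness for finitely many labels, and described its limit for a continuum of labels. Global minimizers are therefore computable without any convexity of $\rho$.

Their structure is understood mainly for convex data terms. In that case the layers decouple, and each level set solves its own prescribed mean curvature problem. For denoising, this is the basis of the results of Caselles, Chambolle and Novaga [6,7] and Mercier [8] on jumps and continuity; see also Porretta [9]. Allard [10] showed that level sets are almost minimizers of the perimeter under a Lipschitz condition on the data term. This gives $C^{1,\gamma}$ boundaries in low dimensions.

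### Motivations and Contributions

For a non-convex data term, the ordering constraint between the layers is active. Layers press against each other and merge into edges, even when the data are smooth. The mean curvature of a layer changes abruptly whenever it joins or leaves another one, and with continuous labels this can happen at all scales. Two questions arise. Do the edges keep bounded curvature as the number of labels grows? Can the limit develop a Cantor part, a variation that is neither an edge nor a gradient?

We answer both.

- **Curvature (Theorem 1).** Let $d\le7$ and let $\partial_\ell\rho$ be Hölder continuous. Then all level sets have $C^{1,1}$ boundaries, with one interior bound for all label sets. If $\partial_\ell\rho$ is only bounded and Hölder in $x$, the bound for $n$ equally spaced labels is $O(\log n)$.
- **Cantor part (Theorem 2).** In any dimension, wherever $\rho$ is $C^k$ with $k\ge2$, the Cantor part is carried by the points at which $\partial_\ell^2\rho,\dots,\partial_\ell^k\rho$ all vanish at $(u(x),x)$. Corollary 1 deduces SBV regularity for three classes of data. One is the stereo model of [5] with analytic images satisfying a non-degeneracy condition.

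The closest earlier work concerns the multiple membranes problem. Optimal $C^{1,1}$ regularity was proved by Silvestre [11] for two membranes, by Savin and Yu [12] for $N$ membranes, and by Wang and Zhou [13] for stationary membranes of prescribed mean curvature. These results treat a fixed finite number of membranes, and we know of no earlier bound that is uniform in this number. From [12] we take the idea of comparing a membrane with the average of those it touches. The new step is to let the averaged group depend on the scale, and to sum the resulting errors against the relative loss of labels from one scale to the next.

Theorem 2 is analogous to the SBV theorem of Ambrosio and De Lellis [14] for conservation laws, with $\partial_\ell^2\rho\neq0$ in the role of genuine nonlinearity. To our knowledge, no such result was available for non-convex labeling.

## 2 Preliminaries: Layers of an Optimal Labeling

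Let $\Omega\subset\mathbb R^d$ be open, $d\ge2$, and let $L$ be a compact set of labels. After normalizing the labels and the regularization weight, we have $\{0,1\}\subset L\subset[0,1]$ and

$$E(u;A)=\int_A\rho(u(x),x)\,dx+|Du|(A). \tag{1}$$

Throughout, we assume

$$\rho(\ell,x)=\rho(0,x)+\int_0^\ell f(s,x)\,ds,\qquad |f|\le\Lambda, \tag{2}$$

with $f$ Borel and $\rho(0,\cdot)$ locally integrable. A data term given on finitely many labels may be interpolated linearly. When stated, we also assume, for some $\beta\in(0,1]$,

- **(H1)** $|f(s,x)-f(s,\tilde x)|\le\Lambda|x-\tilde x|^\beta$;
- **(H2)** $|f(s,x)-f(t,x)|\le\Lambda|s-t|^\beta$.

We call $u\in BV_{\rm loc}(\Omega;L)$ *optimal* if $E(u;A)\le E(v;A)$ for all $v\in BV_{\rm loc}(\Omega;L)$ and open $A$ with $\{u\ne v\}\Subset A\Subset\Omega$. Global minimizers are optimal. The *layers* of $u$ are $S_s=\{u>s\}$, $0\le s<1$. With $P$ the perimeter, the coarea formula gives

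$$E(u;A)=\int_A\rho(0,x)\,dx+\int_0^1\Big(P(S_s;A)+\int_{S_s\cap A}f(s,x)\,dx\Big)ds. \tag{3}$$

Adding a dummy variable preserves optimality, by slicing. In the proofs we may therefore assume $m:=d-1\ge3$. We write $x=(x',y)\in\mathbb R^m\times\mathbb R$, and $D_r$ for the ball of radius $r$ in $\mathbb R^m$.

### 2.1 Thresholding and Almost Minimality

Let $\tilde\rho$ be the affine interpolation of $\rho(\cdot,x)$ across the gaps of $L$. The first part of the next lemma is the usual thresholding argument [2,5]. The second is essentially due to Allard [10].

**Lemma 1.** *Let $u$ be optimal. Then $u$ is also optimal for the label set $[0,1]$ and the data term $\tilde\rho$. Moreover, for every $s$ and every ball $B\Subset\Omega$,*

$$P(S_s;B)\le P(F;B)+\Lambda|S_s\triangle F|\qquad\text{whenever }S_s\triangle F\Subset B. \tag{4}$$

*Proof.* For $\lambda\in(0,1)$, let $R_\lambda$ be the identity on $L$. On a gap $(a,b)$ of $L$, let $R_\lambda(t)=b$ if $t>a+\lambda(b-a)$, and $R_\lambda(t)=a$ otherwise. If $v$ is a $[0,1]$-valued competitor, then $R_\lambda v$ is an $L$-valued one for almost every $\lambda$. By the coarea formula, the mean of $E(R_\lambda v;A)$ over $\lambda$ is the energy of $v$ with data term $\tilde\rho$. This proves the first claim. In particular,
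$$|Du|(A)\le|Dv|(A)+\Lambda\|u-v\|_{L^1}.$$

Let $G\Subset A$ have finite perimeter. Take $v=\int_0^1\chi_{F_t}\,dt$, where $F_t=S_t\cup G$ for $s<t<s+\varepsilon$ and $F_t=S_t$ otherwise. Since $|Dv|(A)\le\int P(F_t;A)\,dt$, submodularity of the perimeter yields
$$\int_s^{s+\varepsilon}\big(P(S_t\cap G)-P(G)-\Lambda|G\setminus S_t|\big)\,dt\le0 .$$
As $t\downarrow s$, we have $S_t\to S_s$ in $L^1_{\rm loc}$. Lower semicontinuity gives
$$P(S_s\cap G)\le P(G)+\Lambda|G\setminus S_s|.$$
The same argument with $F_t=S_t\setminus G$ gives
$$P(G\setminus S_s)\le P(G)+\Lambda|G\cap S_s|.$$
Apply the first inequality to $G=F\cap B$ and the second to $G=B\setminus(S_s\cap F)$. In each, the terms on $\partial B$ cancel. Adding the two results gives (4). ∎

We use the following standard facts about sets satisfying (4); see [17, Part III] and [18].

- **(F1)** Such a set has an open representative, whose boundary is the support of the perimeter measure and has locally finite $\mathcal H^{d-1}$-measure. A sequence with constants $\Lambda_k\to0$ subconverges to a perimeter minimizer, both in $L^1_{\rm loc}$ and locally in the Hausdorff distance of the boundaries.
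- **(F2)** If the limit is a half-space, the boundaries are eventually graphs over any bounded part of its boundary, and these graphs converge in $C^{1,1/4}$.
- **(F3)** A perimeter minimizer in $\mathbb R^d$ with non-empty boundary is a half-space if $d\le7$. In any dimension, the same is true if the set or its complement lies in a half-space.

From now on $S_s$ is the open representative, $\Sigma_s$ is its boundary in $\Omega$, and $\partial^*S_s$ is its reduced boundary. Put
$$u^-(x)=|\{s:x\in S_s\}|,\qquad u^+(x)=|\{s:x\in S_s\cup\Sigma_s\}|,\qquad [u]=u^+-u^-.$$
The function $u^-$ is lower semicontinuous and $u^+$ is upper semicontinuous. Hence the representative $u=u^-$ is continuous outside the *edge set*

$$\Gamma=\{[u]>0\}\subset\bigcup_{s\in\mathbb Q}\Sigma_s. \tag{5}$$

### 2.2 Local Representation by Graphs

**Lemma 2.** *Let $x_0\in\Sigma_{s_0}$, and suppose $d\le7$ or $x_0\in\partial^*S_{s_0}$. There is $0<R\le\min\{1,1/\Lambda\}$ such that the following holds after a rigid motion taking $x_0$ to $0$ and a dilation by $1/R$. Put*
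$$Z=D_2\times(-2,2),\qquad J=\{s:\Sigma_s\cap Z\ne\emptyset\}.$$
*For every $s\in J$, the set $S_s\cap(D_3\times(-3,3))$ is a subgraph $\{y<w_s(x')\}$, and*

$$|\nabla w_s|\le\tfrac1{100},\qquad\|w_s\|_{W^{2,4m}(D_2)}\le c(d),\qquad|H_s|\le1,\qquad H_s:=\operatorname{div}\frac{\nabla w_s}{\sqrt{1+|\nabla w_s|^2}}. \tag{6}$$

*If $d\le7$, one can take $R=c(d)\min\{1,1/\Lambda,\operatorname{dist}(x_0,\partial\Omega)\}$.*

*Proof.* Suppose that the graph representation, with slope at most $1/100$ and bounded $C^{1,1/4}$ norm, fails for a sequence $R_k\to0$. For the last assertion, let the data, $u$ and $x_0$ vary with $k$, and take $R_k=k^{-1}\min\{1,1/\Lambda,\operatorname{dist}(x_0,\partial\Omega)\}$.

Along a subsequence, the dilations of $S_{s_0}$ converge to a half-space. This follows from (F1) and (F3), or from the blow-up property of the reduced boundary. Rotate this half-space to $\{y<0\}$. Any sequence of dilated layers whose boundaries meet $Z$ subconverges to an entire perimeter minimizer with non-empty boundary. Since the layers are nested, this limit contains $\{y<0\}$ or is contained in it. By (F3), it is $\{y<b\}$ with $|b|\le2$. Now (F2) gives a contradiction.

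Taking first variations in (4) gives $|H_s|\le\Lambda R\le1$. Difference quotients show $w_s\in W^{2,2}_{\rm loc}$. Thus
$$H_s=a(\nabla w_s):D^2w_s,\qquad a(\xi)=D^2_\xi\sqrt{1+|\xi|^2},$$
is a uniformly elliptic equation with Hölder coefficients. The $W^{2,4m}$ bound follows from [19, Lemma 9.16 and Theorem 9.11]. ∎

We call this configuration a *chart*. The dilation multiplies $f$ by $R$, and we keep the notation $f$. So in a chart $|f|\le1$, and (H1), (H2) hold with constant $1$ if they held originally. The functions $w_s$ are non-increasing in $s$ and bounded in $C^{1,3/4}(D_2)$.

The difference $v=w_s-w_t$ has one sign and solves

$$\operatorname{div}(a_{s,t}\nabla v)=H_s-H_t,\qquad a_{s,t}=\int_0^1a(\nabla w_t+\lambda\nabla v)\,d\lambda. \tag{7}$$

By Harnack's inequality [19, Theorems 8.17 and 8.18], for concentric balls $D_r\subset D_{4r}$ in the chart,

$$\sup_{D_r}|w_s-w_t|\le c_0\Big(\inf_{D_r}|w_s-w_t|+r^2\|H_s-H_t\|_{L^\infty(D_{4r})}\Big),\qquad c_0=c_0(d). \tag{8}$$

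## 3 Curvature of the Minimal Cut

### 3.1 Layers in Contact

Let $x=(x',w_s(x'))\in Z$. The *contact interval*
$$I(s,x')=\{t\in J:w_t(x')=w_s(x')\}$$
has endpoints $u^-(x)$ and $u^+(x)$. Let $h(s,x')$ be the mean of $f(\cdot,x)$ over this interval. If the interval is a single point, put $h(s,x')=f(s,x)$. On an edge,
$$h=\frac{\rho(u^+,x)-\rho(u^-,x)}{u^+-u^-}.$$

**Proposition 1.** *Assume (H1). In a chart, $H_s(x')=h(s,x')$ for almost every $(s,x')$ with $(x',w_s(x'))\in Z$.*

*Proof.* For $\varphi\in C_c^\infty(Z)$, transport $u$ by the map $x\mapsto x+\tau\varphi(x)e_d$. The result is again $L$-valued, and its layers are bounded by the graphs of $w_s+\tau\varphi(x',w_s)$. Differentiating (3) at $\tau=0$ gives
$$\int_J\int_{D_2}\big(f(s,x',w_s)-H_s\big)\,\varphi(x',w_s)\,dx'\,ds=0 .$$
Hence, for almost every $x'$, the image of the signed measure $(f(s,x',w_s)-H_s)\,ds$ under $s\mapsto w_s(x')$ vanishes on $(-2,2)$.

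The first and second derivatives of $w_s$ and $w_t$ agree almost everywhere on $\{w_s=w_t\}$. By Fubini's theorem, for almost every $x'$, the function $s\mapsto H_s(x')$ is therefore almost everywhere constant on each non-degenerate contact interval. Evaluating the image measure at the corresponding point shows that this constant is $h$. On the remaining labels, $s\mapsto w_s(x')$ is injective, so there $H_s=f=h$ almost everywhere. ∎

### 3.2 An Estimate Independent of the Labels

The mean curvature of a single layer may be discontinuous. By Proposition 1, the discontinuities cancel when we average over a group of layers, except where the group touches a layer outside it. We now quantify this at all scales.

**Proposition 2.** *Assume (H1), and let $s_0\in J$ in a chart. For almost every $x'$ such that $x=(x',w_{s_0}(x'))$ lies in the unit ball,*
$$|D^2w_{s_0}(x')|\le c\,\Big(1+\log\frac1{[u](x)}\Big).$$
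*If (H2) also holds, then $|D^2w_{s_0}(x')|\le c$. In both cases $c=c(d,\beta)$.*

*Proof.* We may assume $\beta\le1/2$. Let $x'$ be a Lebesgue point of $D^2w_{s_0}$, and translate $x$ to the origin. Then $w_{s_0}(0)=0$ and $D_1\times[-1,1]\subset Z$. Put $\omega(t)=t^\beta$ if (H2) holds, and $\omega(t)=2$ otherwise. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $d$ and $\beta$, and $\langle\cdot\rangle_k$ will denote the mean over the label set $J_k$ defined below.

*Step 1: groups of layers.* Fix $\theta=\theta(d)\le1/16$ with $(1+32c_0)\theta^2\le1$. For $k\ge0$, define
$$r_k=\theta^k,\qquad J_k=\{s\in J:|w_s(0)|\le r_k^2\},\qquad\mu_k=|J_k|.$$
The $J_k$ are nested intervals. We have $\mu_k>0$, because $w_t\to w_{s_0}$ uniformly as $t\downarrow s_0$. Also $[u](0)\le\mu_k\le1$. For $k\ge1$, put
$$\delta_k=1-\frac{\mu_k}{\mu_{k-1}}\in[0,1),\qquad T_k=\delta_1+\dots+\delta_k,\qquad T_0=0.$$
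Then

$$\mu_k\le e^{-T_k}. \tag{9}$$

Let $k\ge1$, $s\in J_k$ and $x'\in D_{4r_k}$. If $t\in I(s,x')$, then (8) gives $|w_t(0)-w_s(0)|\le32c_0r_k^2$. By the choice of $\theta$,

$$I(s,x')\subset J_{k-1}. \tag{10}$$

*Step 2: mean curvature in a group.* Put $f_0(t)=f(t,0)$. By Proposition 1 and (H1), for almost every $(s,x')\in J_k\times D_{4r_k}$, the value $H_s(x')$ differs by $O(r_k^\beta)$ from the mean of $f_0$ over $I(s,x')$. By (10), for almost all $s,t\in J_k$,

$$\|H_s-H_t\|_{L^\infty(D_{4r_k})}\lesssim e_k:=\omega(\mu_{k-1})+r_k^\beta . \tag{11}$$

Now fix $x'$ and integrate over $s\in J_k$. On a contact interval contained in $J_k$, replacing $f_0$ by its mean does not change the integral. At most two other contact intervals $I$ meet $J_k$. The difference between $f_0$ and its mean over $I$ has integral zero over $I$. So each such interval causes an error of at most
$$\omega(\mu_{k-1})\min\{|I\cap J_k|,|I\setminus J_k|\}\le\omega(\mu_{k-1})\min\{\mu_k,\mu_{k-1}-\mu_k\}\le2\,\omega(\mu_{k-1})\,\delta_k\mu_k .$$
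Consequently, for almost every $x'\in D_{r_k}$,

$$\big|\langle H_s(x')\rangle_k-\langle f_0\rangle_k\big|\lesssim r_k^\beta+\delta_k\,\omega(\mu_{k-1}). \tag{12}$$

*Step 3: Hessians at scale $r_k$.* Let $a^0=a(\nabla w_{s_0}(0))$ and $\mathcal Lw=a^0:D^2w$. For $s\in J_k$, (8) gives

$$\sup_{D_{r_k}}|w_s-w_{s_0}|\lesssim r_k^2. \tag{13}$$

Interpolation with the $C^{1,3/4}$ bound gives $|\nabla w_s-\nabla w_{s_0}(0)|\lesssim r_k^{3/4}$ on $D_{r_k}$. By (6) and Hölder's inequality, the mean of $|D^2w_s|$ over $D_{r_k}$ is $O(r_k^{-1/4})$. Hence

$$r_k^{-m}\int_{D_{r_k}}|\mathcal Lw_s-H_s|\lesssim r_k^{1/2}\le r_k^\beta\qquad(s\in J_k). \tag{14}$$

Let $\eta$ be a fixed mollifier, radial in the coordinates in which $\mathcal L$ is the Laplacian, with support in an ellipsoid contained in $D_1$. Put
$$\eta_k=r_k^{-m}\eta(\cdot/r_k),\qquad M_k(s)=\int\eta_k\,D^2w_s=\int w_s\,D^2\eta_k .$$
In those coordinates, $\eta_{k+1}-\eta_k$ is radial and has integral zero. By Newton's shell theorem, it equals $\mathcal L\zeta_k$ for a smooth $\zeta_k$ supported in $D_{r_k}$. Scaling gives $|D^2\zeta_k|\lesssim r_k^{-m}$. Integration by parts and (14) yield, for $s\in J_k$,

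$$M_{k+1}(s)-M_k(s)=\int\mathcal Lw_s\,D^2\zeta_k=\int H_s\,D^2\zeta_k+O(r_k^\beta). \tag{15}$$

Since $\int D^2\zeta_k=0$, (12) implies

$$\big|\langle M_{k+1}-M_k\rangle_k\big|\lesssim r_k^\beta+\delta_k\,\omega(\mu_{k-1}). \tag{16}$$

*Step 4: oscillation in a group.* Let $1\le j\le k$. For almost all $s,t\in J_k$, (8) and (11) at radius $r_j$ give
$$\sup_{D_{r_j}}|w_s-w_t|\lesssim r_k^2+r_j^2e_j .$$
Thus $|M_j(s)-M_j(t)|\lesssim\theta^{2(k-j)}+e_j$. Apply (15) and (11) at the scales $j,\dots,k$, noting that $e_i\le e_j$ for $i\ge j$. We obtain

$$o_k:=\operatorname*{ess\,sup}_{s,t\in J_k}|M_{k+1}(s)-M_{k+1}(t)|\lesssim\theta^{2(k-j)}+(k-j+1)\,e_j . \tag{17}$$

The choice $j=k$ gives $o_k\lesssim1$.

Under (H2), choose instead $j=k-\lfloor T_k/2\rfloor$. Since $T_k<k$, we have $j\ge1$ and $j\ge T_k/2$. Since every $\delta_i\le1$, we have $T_{j-1}\ge T_k/2-1$. By (9), $e_j\lesssim e^{-\beta T_k/2}$. Hence

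$$o_k\lesssim\theta^{T_k}+(1+T_k)\,e^{-\beta T_k/2}\lesssim e^{-\beta T_k/4}. \tag{18}$$

*Step 5: summation.* Passing from the mean over $J_k$ to the mean over $J_{k+1}$ removes the fraction $\delta_{k+1}$ of the labels. This changes the mean of $M_{k+1}$ by at most $\delta_{k+1}o_k$. Together with (16),

$$\big|\langle M_{k+1}\rangle_{k+1}-\langle M_k\rangle_k\big|\lesssim r_k^\beta+\delta_k\,\omega(\mu_{k-1})+\delta_{k+1}\,o_k . \tag{19}$$

Under (H2), by (9) and (18), the sum of the right-hand side over $k\ge1$ is bounded by a constant times
$$1+\sum_{k\ge1}(T_k-T_{k-1})\,e^{-\beta T_{k-1}/4}\lesssim1+\int_0^\infty e^{-\beta T/4}\,dT .$$
Without (H2), the sum is $O(1+\sup_kT_k)$, and $T_k\le\log(1/[u](0))$ by (9).

Finally, $|\langle M_1\rangle_1|\lesssim1$ by (6), and $|M_k(s_0)-\langle M_k\rangle_k|\lesssim1$ by (13). Since $M_k(s_0)\to D^2w_{s_0}(0)$, both assertions follow. ∎

### 3.3 Global Statement

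**Theorem 1.** *Let $2\le d\le7$, assume (2) and (H1), and let $u$ be optimal for an arbitrary compact label set. Put*
$$\Theta(x)=\max\{1,\ \Lambda,\ 1/\operatorname{dist}(x,\partial\Omega)\}.$$
*There is $K=K(d,\beta)$ with the following properties.*

1. *If (H2) holds, every $\Sigma_s$ is a $C^{1,1}$ hypersurface of $\Omega$. Its principal curvatures are bounded by $K\Theta(x)$ at $\mathcal H^{d-1}$-almost every point $x$.*
2. *Without (H2), the principal curvatures are bounded almost everywhere by $K\Theta(x)\big(1+\log(1/[u](x))\big)$. For $n$ equally spaced labels, every $\Sigma_s$ is therefore $C^{1,1}$, with bound $K\Theta(x)(1+\log n)$.*

*For $d\ge8$, the same statements hold near each point of $\partial^*S_s$, with $\Theta$ replaced by a local constant.*

*Proof.* Apply Proposition 2 in the charts of Lemma 2 and undo the dilation. A $W^{2,4m}$ function with bounded Hessian is $C^{1,1}$. For $n$ equally spaced labels, $[u]\ge1/(n-1)$ on every $\Sigma_s$. ∎

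If $\Omega$ is a box and $u$ is a global minimizer, repeated even reflection produces an optimal labeling of $\mathbb R^d$. The distance term in $\Theta$ can then be dropped, so the bounds hold up to the boundary.

## 4 Continuous Labelings and the Cantor Part

The derivative of $u$ splits as $Du=\nabla u\,dx+D^ju+D^cu$. The class $SBV_{\rm loc}$ is defined by $D^cu=0$. By [20, Proposition 3.92], the Cantor part of a BV function vanishes on sets that are $\sigma$-finite for $\mathcal H^{d-1}$. It also vanishes on each level set of the approximate limit of the function. Applying the latter to $u-g$ and using (5), we get

$$|D^cu|(\Gamma)=0,\qquad|D^cu|(\{u=g\})=0\quad\text{for every local }C^1\text{ function }g. \tag{20}$$

In a chart, a Cantor part corresponds to layers that are distinct but separate at zero speed: $\partial_sw_s=0$. We show that this forces $\partial_sH_s=0$, and then compare with Proposition 1.

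### 4.1 A Linear Lemma

The next lemma is a sequential variant of a known fact: the absolutely continuous part of a Laplacian vanishes on level sets [15].

**Lemma 3.** *Let $a_k$ be symmetric, uniformly elliptic and uniformly Lipschitz on $D_4$. Let $V_k\in H^1(D_4)$ be non-negative, with $\operatorname{div}(a_k\nabla V_k)=g_k\in L^\infty$. If $V_k\to0$ in measure and $g_k$ converges in $L^1(D_4)$ to a constant $b$, then $b=0$.*

*Proof.* Fix $1<q<m/(m-2)$. Let $\phi_k\in H_0^1(D_4)$ solve $-\operatorname{div}(a_k\nabla\phi_k)=|g_k|$. Then $\phi_k\ge0$. By duality with the $L^\infty$ estimate [19, Theorem 8.16], $\|\phi_k\|_{L^q}\le C\|g_k\|_{L^1}\le C'$.

The function $V_k+\phi_k$ is a non-negative supersolution. Its infimum over $D_1$ is bounded, by Chebyshev's inequality and the convergence in measure. The weak Harnack inequality [19, Theorem 8.18] therefore bounds $V_k$ in $L^q(D_2)$. Hence $V_k\to0$ in $L^1(D_2)$. For $\varphi\in C_c^\infty(D_2)$,
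$$b\int\varphi=\lim_k\int g_k\varphi=\lim_k\int V_k\operatorname{div}(a_k\nabla\varphi)=0 .\qquad∎$$

### 4.2 Location of the Cantor Part

**Theorem 2.** *Let $d\ge2$, assume (2), and let $u$ be optimal. Suppose that $\rho$ is of class $C^k$, $k\ge2$, on an open set $O\subset(0,1)\times\Omega$. Then, for $|D^cu|$-almost every $x$ with $(u(x),x)\in O$,*
$$\partial_\ell^2\rho(u(x),x)=\dots=\partial_\ell^k\rho(u(x),x)=0 .$$

*Proof.* For $3\le j\le k$, the implicit function theorem covers $O\cap\{\partial_\ell^{j-1}\rho=0\ne\partial_\ell^j\rho\}$ by countably many $C^1$ graphs $\ell=g(x)$. By (20), it suffices to treat $k=2$.

*Step 1: reduction to a chart.* By (20), we need only consider continuity points $x_0$ of $u$ with $(u(x_0),x_0)\in O$. Choose an interval $[a,b]$ and a ball $B\ni x_0$ with $[a,b]\times\overline B\subset O$ and $u(B)\subset[a,b]$. On $B$, the function $u$ is optimal for the labels $L\cap[a,b]$. After renormalizing, we may thus assume that $f$ is $C^1$ with bounded derivatives. In particular, (H1) and (H2) hold.

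For each chart centered on a reduced boundary, consider the smaller cylinder $Z'=D_{1/2}\times(-1/4,1/4)$. The union of these cylinders contains every $\partial^*S_s$, so by the coarea formula it has full $|Du|$-measure. Countably many of them have the same union. It is therefore enough to work in one $Z'$.

Put $D=D_{1/2}$ and $J'=\{s\in J:|w_s(0)|\le1/2\}$. Every $\Sigma_s$ that meets $Z'$ has $s\in J'$. By Proposition 2, the functions $w_s$, $s\in J'$, are uniformly $C^{1,1}$ on $D$. So the coefficients in (7) are uniformly Lipschitz. Define
$$Y=\{(s,x')\in J'\times D:\ I(s,x')=\{s\},\ \ \partial_sw_s(x')=0\}.$$

*Step 2: the derivative of $h$ in the label.* Fix $x'\in D$, and put $\psi(t)=f(t,x',w_t(x'))$ for those $t\in J$ with $|w_t(x')|<2$. Since $f$ is Lipschitz and $w_t(x')$ is monotone, the variation of $\psi$ is bounded independently of $x'$.

On each contact interval $\psi$ is continuous, and $h$ equals a value that $\psi$ takes there. The variation of $h(\cdot,x')$ is therefore at most that of $\psi$. In particular, the pointwise derivative $G=\partial_sh$ exists almost everywhere and belongs to $L^1(J'\times D)$.

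Where the contact interval is a point, $h=\psi$. The two derivatives agree almost everywhere on this set, so the chain rule gives

$$G(s,x')=\partial_\ell^2\rho(s,x',w_s(x'))\qquad\text{a.e. on }Y. \tag{21}$$

*Step 3: $G=0$ almost everywhere on $Y$.* Let $\sigma^{x'}$ be the total variation of the singular part of the distributional derivative of $h(\cdot,x')$. Put $\sigma=\int_D\sigma^{x'}\otimes\delta_{x'}\,dx'$. This finite measure on $J'\times D$ is concentrated on a Lebesgue null set.

Disintegrate $\sigma$ as $\int\sigma_s\,ds$ plus a measure whose projection on $J'$ is singular. The one-dimensional differentiation theorem, applied to a countable dense set of test functions, shows that almost every $s$ has the following properties:

- $(t-s)^{-1}\sigma([s,t]\times\cdot)$ converges weakly to $\sigma_s$ as $t\downarrow s$;
- $\sigma_s$ is singular with respect to $dx'$.

For almost every $s$ we also have:

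- $s$ is a Lebesgue point of the $L^1(D)$-valued function $t\mapsto G(t,\cdot)$;
- for almost every $x'$, $H_s(x')=h(s,x')$ and $h(\cdot,x')$ is continuous at $s$.

The last property follows from Proposition 1 and Fubini's theorem. Fix such an $s$, and let $t\downarrow s$ through labels with the same properties. Put
$$v_t=\frac{w_s-w_t}{t-s}\ge0,\qquad g_t=\frac{H_s-H_t}{t-s}.$$
Then $\operatorname{div}(a_{s,t}\nabla v_t)=g_t$, and $v_t\to0$ pointwise on $Y_s=\{x':(s,x')\in Y\}$. Moreover, for almost every $x'$,
$$\Big|g_t(x')+\frac1{t-s}\int_s^tG(\tau,x')\,d\tau\Big|\le\frac{\sigma^{x'}([s,t])}{t-s}.$$

Almost every $z\in Y_s$ is a density point of $Y_s$, a Lebesgue point of $G(s,\cdot)$, and a point where $\sigma_s$ has density zero. For such $z$, as $r\to0$,
$$\limsup_{t\downarrow s}\int_{D_{4r}(z)}|g_t+G(s,z)|\le\int_{D_{4r}(z)}|G(s,\cdot)-G(s,z)|+\sigma_s\big(\overline{D_{4r}(z)}\big)=o(r^m),$$
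$$\limsup_{t\downarrow s}\big|\{v_t>r^3\}\cap D_{4r}(z)\big|\le|D_{4r}(z)\setminus Y_s|=o(r^m).$$
Take $r_i\to0$, and then choose each $t_i$ sufficiently close to $s$. The functions
$$V_i(\xi)=r_i^{-2}\,v_{t_i}(z+r_i\xi)$$
satisfy the assumptions of Lemma 3 with $b=-G(s,z)$. Thus $G(s,z)=0$. With (21), we conclude that

$$\partial_\ell^2\rho(s,x',w_s(x'))=0\qquad\text{a.e. on }Y. \tag{22}$$

*Step 4: return to $u$.* In $Z'$,
$$u(x',y)=\text{const}+|\{s\in J':w_s(x')>y\}|.$$
So, on each vertical segment, the measure $-Du(x',\cdot)$ is the image of $ds$ under $s\mapsto w_s(x')$. Up to a null set, the labels fall into three classes:

- The non-degenerate contact intervals produce atoms.
- The labels with $\partial_sw_s\ne0$ produce an absolutely continuous measure. Indeed, the derivative of a monotone function vanishes almost everywhere on the preimage of a null set.
- The remaining labels satisfy $(s,x')\in Y$, and for them $u(x',w_s(x'))=s$.

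Only the third class can contribute to the Cantor part of $u(x',\cdot)$. By (22), for almost every $x'$, this Cantor part is concentrated on $\{y:\partial_\ell^2\rho(u(x',y),x',y)=0\}$.

By the slicing theorem [20, Theorem 3.108], $|D^c_yu|$ is the integral over $x'$ of the variations of these one-dimensional Cantor parts. Finally, (6) and the coarea formula give $|Du|\le2|D_yu|$ in $Z'$. Hence $|D^cu|\le2|D^c_yu|$, which completes the proof. ∎

### 4.3 SBV Regularity

**Corollary 1.** *In every dimension $d\ge2$, all optimal labelings belong to $SBV_{\rm loc}(\Omega)$ in each of the following cases.*

1. *The function $\rho$ is real analytic on a connected neighborhood of $[0,1]\times\Omega$, and $\partial_\ell^2\rho\not\equiv0$.*
2. *We have $\rho=\rho_0+\sum_{i=2}^{d+3}b_i\ell^i$, where $\rho_0\in C^{d+4}([0,1]\times\Omega)$ and $b$ lies outside a Lebesgue null subset of $\mathbb R^{d+2}$ depending only on $\rho_0$.*
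3. *The data term is the stereo term*
$$\rho(\ell,x)=\alpha^{-1}\sum_{j=1}^N\big|I_L^j(x)-I_R^j(x+\kappa\ell e_1)\big|,\qquad\alpha,\kappa>0,$$
*where the images are real analytic on $\mathbb R^d$ and $\partial_1^2I_R^1,\dots,\partial_1^2I_R^N$ are linearly independent.*

*Proof.* The assertion is local, and (2) holds locally in all three cases. By (20), the points where $u\in\{0,1\}$ may be ignored.

We first show that

$$|D^cu|\big(\{x:\psi(u(x),x)=0\}\big)=0 \tag{23}$$

for every analytic $\psi\not\equiv0$ on a connected open set. Work in a product of an interval and a ball. The zeros at which some $\ell$-derivative of $\psi$ is non-zero lie on countably many smooth graphs $\ell=g(x)$, and are covered by (20). At any other zero, $\psi(\cdot,x)\equiv0$. Then $x$ lies in the zero set of $\psi(\ell_0,\cdot)$, where $\ell_0$ is fixed with $\psi(\ell_0,\cdot)\not\equiv0$. This zero set is covered by countably many smooth hypersurfaces, so it is $|D^cu|$-null. This proves (23).

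In case 1, combine Theorem 2 with (23) for $\psi=\partial_\ell^2\rho$.

In case 2, fix $(\ell,x)$. The equations $\partial_\ell^2\rho=\dots=\partial_\ell^{d+3}\rho=0$ form an invertible triangular system for $b$. Its solution is a $C^1$ function of $(\ell,x)\in\mathbb R^{d+1}$, so its range is a null subset of $\mathbb R^{d+2}$. For $b$ outside this range, Theorem 2 gives $D^cu=0$.

In case 3, none of the $N$ analytic functions inside the absolute values vanishes identically. By (23), their zero sets may be ignored. Elsewhere $\rho$ is smooth, and $\partial_\ell^2\rho$ is one of the finitely many functions
$$\alpha^{-1}\kappa^2\sum_j\pm\,\partial_1^2I_R^j(x+\kappa\ell e_1).$$
None of these vanishes identically. Theorem 2 and (23) again give $D^cu=0$. ∎

For $d\le7$, cases 1 and 2 also satisfy the assumptions of Theorem 1 locally. An optimal labeling is then continuous outside $\Gamma$, and its derivative consists of a gradient and a jump part only. By (5), $\Gamma$ lies in countably many $C^{1,1}$ hypersurfaces with a common local curvature bound.

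## 5 Examples

**Curvature can jump.** Let $\Omega=(-\frac12,\frac12)^d$, $L=\{0,\frac12,1\}$ and $\rho(\ell,x)=2\ell(1-\ell)$. Put
$$w(x')=1-\sqrt{1-\max\{x_1,0\}^2},\qquad S^\pm=\{y<\pm w\},\qquad u=\tfrac12(\chi_{S^+}+\chi_{S^-}).$$
The unit flows $q^\pm=(\mp\nabla w,1)/\sqrt{1+|\nabla w|^2}$ equal the outer normals on $\partial S^\pm$. They satisfy $\operatorname{div}q^\pm=\mp\chi_{\{x_1>0\}}$.

Let $v$ be a competitor with layers $F^+\supset F^-$. The divergence theorem gives
$$P(F^\pm)-P(S^\pm)\ge\int(\chi_{F^\pm}-\chi_{S^\pm})\operatorname{div}q^\pm .$$
The slopes of $\tilde\rho$ on the two layers are $\pm1$. Therefore
$$2\big(E(v)-E(u)\big)\ge\big|(F^+\setminus F^-)\cap\{x_1<0\}\big|\ge0,$$
and $u$ is optimal. Since $\rho\ge\tilde\rho$, Lemma 1 shows that $u$ is optimal for $L=[0,1]$ as well. Its level sets are not $C^2$ at $x_1=0$, although the data term is a polynomial.

**Dimension eight.** For $\rho=0$ and $L=\{0,1\}$, the characteristic function of the region bounded by the Simons cone is optimal in $\mathbb R^8$ [16]. The restriction $d\le7$ in the global part of Theorem 1 is therefore necessary.

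**Smooth data can produce a Cantor part.** Let $\Omega=(-1,2)\times(0,1)^{d-1}$ and $L=[0,1]$. Let $c(x_1)$ be the Cantor function, extended by $0$ and $1$. Choose $q\in C_c^\infty(-1,2)$ with $0\le q\le1$ and $q=1$ on $[0,1]$. Choose a smooth $\phi(\ell,x_1)\ge0$ that vanishes exactly on the graph of $c$, and put
$$\rho(\ell,x)=\phi(\ell,x_1)+\ell\,q'(x_1).$$
For every labeling $v$ we have $|Dv|(\Omega)\ge-\int vq'$, with equality for $v=c$. Hence $E(v)\ge\int\phi(v,x_1)\,dx\ge0=E(c)$. The Cantor function is the unique global minimizer for this $C^\infty$ data term. So the exceptional set in Theorem 2 cannot be omitted.

Likewise, for $\rho=0$ every monotone function of $x_1$ with values in $[0,1]$ is optimal. The condition $\partial_\ell^2\rho\not\equiv0$ in Corollary 1 is therefore needed.

## 6 Conclusions

We have described the minimizers that layered max-flow models compute for non-convex data terms and total variation of constant weight. In dimensions up to seven, Hölder continuity of $\partial_\ell\rho$ gives interior curvature bounds that persist as the labels fill an interval. In every dimension, a Cantor part can occur only where the data term is non-smooth or flat in the label, which gives SBV regularity for the three classes of Corollary 1.

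We have not shown that the logarithm in Theorem 1(2) is necessary. It also remains open whether, for generic data, the edge set of a global minimizer has finite measure and the minimizer is locally Lipschitz away from a closed null set.
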